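\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hG}{\widehat G}
\newcommand{\hH}{\widehat H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oblivious Bandit PCA: The Minimax Regret for Every Rank}
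\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bandit PCA, a learner plays unit vectors $w_1,\dots,w_T\in\R^d$ and sees only the rewards $w_t^\top G_tw_t$, where each gain matrix $G_t$ has spectrum in $[0,1]$ and rank at most $r$. Blanchard, Ostrovskii and Saha (2026) obtained regret $\tilde O(r\sqrt{dT})$ and matched it with a lower bound in which the adversary reacts to the learner. We show that for gains fixed in advance the minimax regret is, for all $d\ge2$, $r$ and $T$, of order
\[
\min\bigl\{T,\ (rd)^{1/3}T^{2/3},\ r^{3/4}\sqrt{dT}\bigr\}
\]
up to a polylogarithmic factor. This saves a factor $r^{1/4}$ at long horizons, and sublinear regret begins at $T\approx rd$ instead of $T\approx r^2d$. The algorithm uses a log-determinant learner as a preconditioner for a short chain of Oja iterations with random complex step sizes. The lower bound loses no logarithm. It rewards the graph of a hidden linear map over a shrinking random subspace, and follows the Fisher information of the posterior as the subspace shrinks.
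\end{abstract}

\section{Introduction}

Bandit Principal Component Analysis (Bandit PCA), introduced by Kot{\l}owski and Neu~\cite{KN}, asks a learner to compete with the top eigenvector of a sum of matrices while seeing one quadratic measurement of each summand. Its regret depends on the dimension, on the horizon, and on the rank of the summands. We determine this dependence in the standard model where the matrices are chosen before play begins.

\paragraph{Bandit PCA game.}
There are $T$ positive semidefinite (PSD) gain matrices $G_t\in\R^{d\times d}$, each of operator norm at most $1$ and rank at most $r$. In round $t$ the learner plays a unit vector $w_t$, earns $w_t^\top G_tw_t$, and observes that number alone. Its regret is
\begin{equation}\label{eq:regret}
\Reg_T:=\max_{\|u\|=1}\E\sum_{t=1}^T\bigl(u^\top G_tu-w_t^\top G_tw_t\bigr).
\end{equation}
The adversary is \emph{oblivious} if it fixes $G_1,\dots,G_T$ in advance, and \emph{adaptive} if $G_t$ may depend on $w_1,\dots,w_{t-1}$. The oblivious model covers every data stream that is unaffected by the measurements.

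\paragraph{Prior work and challenges.}
The algorithm of~\cite{KN} is mirror descent with the log-determinant regularizer. It has regret $\tilde O(d\sqrt{rT})$, and the same paper gives a lower bound $\tilde\Omega(r\sqrt T)$. Blanchard, Ostrovskii and Saha~\cite{BOS} added exploration over nested eigenspaces and reached $O(r\sqrt{dT}\log^3(edT))$. They also proved that $\min\{T,r\sqrt{dT}\}$ is optimal up to logarithms against adaptive adversaries. Their adversary detects which directions the learner has found and stops rewarding them, which an oblivious adversary cannot do. As far as we know, their upper bound is also the best published one for oblivious gains. A stochastic rank-one problem with additive noise was solved by Lattimore and Hao~\cite{LH}.

With matrix--vector feedback, Buzaglo, Garber, Hazan and Shamir~\cite{BGHS} recently showed that Oja's iteration~\cite{Oja} has nearly optimal regret against oblivious gains if its step size is random. Their proof passes to complex step sizes and applies Jensen's formula; a related interpolation argument gives the multivariate trace inequalities of~\cite{SBT}. Oja's iteration is attractive for bandits because it needs an estimate of one vector $G_tx$ rather than of all of $G_t$. There are two obstacles. Estimation noise can destroy the overlap of the iterate with the direction in which it should grow. Also, $\sqrt T$ regret requires exploring bad directions rarely, so the iteration must be preconditioned, and the available preconditioner is much less accurate than the regret we aim for.

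\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
Approach & Upper bound & Lower bound & Reference\\
\midrule
Log-det mirror descent & $d\sqrt{rT}$ & $r\sqrt T$ & \cite{KN}\\
Layered exploration & $r\sqrt{dT}$ & $r\sqrt{dT}$ (adaptive only) & \cite{BOS}\\
Preconditioned Oja chain & $r^{3/4}\sqrt{dT}$ (oblivious only) & $r^{3/4}\sqrt{dT}$ & This paper\\
\bottomrule
\end{tabular}
\caption{Rank-$r$ Bandit PCA for $T\ge r^{5/2}d$, ignoring logarithms.}\label{tab}
\end{table}

\paragraph{Our contributions.}
Let
\[
\mathsf R(d,r,T):=\min\bigl\{T,\ (rd)^{1/3}T^{2/3},\ r^{3/4}\sqrt{dT}\bigr\}.
\]
The minimum passes from the first term to the second at $T=rd$, and to the third at $T=r^{5/2}d$.

\begin{theorem}[Simplified Theorem~\ref{thm:ub}]\label{thm:ub-intro}
There is a universal $C>0$ such that, for all $d$, $T$ and $r\in[d]$, some algorithm satisfies
\[
\Reg_T\le C\,\mathsf R(d,r,T)\log^4(edT)
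\]
on every fixed sequence of PSD matrices with $\|G_t\|_\op\le1$ and $\tr G_t\le r$.
\end{theorem}

\begin{theorem}\label{thm:lb}
There is a universal $c>0$ such that, for all $d\ge2$, $T$, $r\in[d]$ and every algorithm, some fixed sequence of PSD matrices with $\|G_t\|_\op\le1$ and $\operatorname{rank}G_t\le r$ gives
\[
\Reg_T\ge c\,\mathsf R(d,r,T).
\]
For $r\ge6$ this holds even if the learner may play any density matrix $X_t$ and observes $\ip{X_t}{G_t}$.
\end{theorem}

Up to logarithms, Theorem~\ref{thm:ub-intro} improves the bound of~\cite{BOS} by $r^{1/4}$ at long horizons (Table~\ref{tab}) and by $r^{1/3}$ at $T=r^2d$. By the lower bound of~\cite{BOS}, it cannot extend to adaptive adversaries. Theorem~\ref{thm:lb} is not a consequence of the multi-armed bandit lower bound even for $r=1$: diagonal gains of rank $r$ are sparse, and allow regret $O(\sqrt{rT\log d}+d\log T)$~\cite{BCL}.

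We take the regularizer from~\cite{KN}, exploration over nested eigenspaces from~\cite{BOS}, and the complex-analytic treatment of a random step size from~\cite{BGHS}. The algorithm has three further ingredients.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Preconditioning by the estimated regret matrix.} With this preconditioner, the norm of the Oja iterate is nearly a martingale for step sizes on the line $\re\zeta=\frac12$, while at $\zeta=1$ it detects the regret of a baseline. Interpolation then gives a guarantee finer than the preconditioner by a factor of about $\sqrt r$.
\item \textbf{Heavy-tailed smoothing.} Adding a small ratio of complex Gaussians to the iterate offsets the effect of estimation noise on the logarithm of every overlap.
\item \textbf{A chain of levels.} One Oja iteration removes a quarter of the regret of its baseline. We stack logarithmically many, in the spirit of online boosting~\cite{BHKL}.
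\end{enumerate}

\section{Problem statement}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, $\ip AB=\tr(A^\top B)$ and $A_{1:t}=\sum_{s\le t}A_s$. The set of real PSD matrices of trace one (density matrices) is $\cS_d$. To \emph{draw $w$ from $X\in\cS_d$} means to pick a vector of an orthonormal eigenbasis with probability equal to its eigenvalue, so that $\E ww^\top=X$. We write $\|x\|_M^2=x^*Mx$, and $P_E$ for the orthogonal projector onto $E$. A standard complex Gaussian $g$ has $\E|g|^2=1$. Expectation given everything drawn before round $t$ is $\E_t$. The letter $C$ and the sign $\lesssim$ stand for universal constants.

\paragraph{Oblivious Bandit PCA protocol.}
Call $G$ \emph{admissible} if $0\preceq G\preceq I$ and $\tr G\le r$; this includes the gain matrices of rank at most $r$. The learner knows $d,r,T$. The adversary, knowing the algorithm but none of its random draws, fixes admissible $G_1,\dots,G_T$. The regret is~\eqref{eq:regret}, and its maximum is attained at a top eigenvector of $G_{1:T}$.

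\section{Near-optimal algorithm for oblivious Bandit PCA}

\subsection{Algorithm construction}

The algorithm has a base learner and $J$ levels. Each of these explores in about $n$ rounds. Put
\[
L=\log(edT),\qquad \bar r=40rL,\qquad q=\sqrt{\bar r},\qquad J=\lceil4\log q\rceil,
\]
and let $n$ be a real number with
\begin{equation}\label{eq:n}
1024J^2dL\le n\le T/(3J+1).
\end{equation}
With a universal constant $C_1\ge160$, fixed in the proof of Lemma~\ref{lem:track}, set
\[
\gamma=\frac nT,\quad \epsilon=\frac{512J^2dL}{n},\quad \eta=\frac1{\bar r}\sqrt{\frac dn},\quad \chi=C_1dL,\quad h=\frac{2\eta}\chi,\quad \sigma^2=\frac1{nL}.
\]
The learner rescales its feedback to $\ell=w_t^\top K_tw_t$, where
\[
K_t:=\frac{T}{2T+1-t}\,G_t
\]
is again admissible. These weights let us analyze the game at a random horizon.

\paragraph{Matrix and vector probes.}
A probe plays one action and returns an estimate. Let $U=\sum_i\lambda_ie_ie_i^\top\in\cS_d$ with $\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}:=0$. A \emph{layer} is a random $k\in[d]$ with probabilities $k(\lambda_k-\lambda_{k+1})$. For signs $s\in\{\pm1\}^k$ write $v=\sum_{i\le k}s_ie_i$. Define
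\[
\pi_l=\sum_{k\ge l}(\lambda_k-\lambda_{k+1})\max(1,k/\bar r),\qquad D=\sum_{i}\frac1i\,e_ie_i^\top .
\]
\textsc{MatrixProbe}$(U)$ takes one of two branches, each with probability $1/2$.
\begin{itemize}
\item Play $e_i$ with probability $\lambda_i$, and return $\hG=(2\ell/\lambda_i)e_ie_i^\top$.
\item Draw a layer $k$ and uniform signs, play $v/\sqrt k$, and return
\[
\hG=\min\bigl\{1,\ \ell\max(1,k/\bar r)\bigr\}\sum_{i,l\le k,\ i\ne l}\frac{s_is_l}{\pi_{\max(i,l)}}\,e_ie_l^\top.
\]
\end{itemize}
\textsc{VectorProbe}$(U,X,z)$, for $X\in\cS_d$ and $z\in\Cx^d$ with $\|z\|\le1$, takes one of three branches, each with probability $1/3$.
\begin{itemize}
\item In the first two, $(y,c)$ is $(\re z,1)$ and $(\operatorname{Im}z,\mathrm i)$ respectively. Draw a layer $k$, and put $m=\min(k,r)$, $\tilde v=v+\frac12\sqrt m\,y$ and $\kappa=k+m\|y\|^2/4$. Draw the signs with probabilities $2^{-k}\|\tilde v\|^2/\kappa$, play $\tilde v/\|\tilde v\|$, and return
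\[
\hat g=\frac{3c\,\kappa\,\ell}{k\sqrt m}\,U^{-1}v.
\]
\item In the third, draw the action from $X$ and return $\hat g=-3\ell z$.
\end{itemize}

\paragraph{Base learner and levels.}
Let $\hG_t$ be the output of the matrix probe if it is run in round $t$, and $0$ otherwise. The base learner is
\begin{equation}\label{eq:base}
X_t^0=W_t=(c_tI-\eta\hG_{1:t-1})^{-1},\qquad U_t=(1-\epsilon)W_t+\epsilon I/d,
\end{equation}
with $c_t$ chosen so that $W_t\in\cS_d$. We fix an eigenbasis of $U_t$ by a measurable rule, and write $D_t$ for the matrix $D$ in that basis.

Level $j\in[J]$ tries to improve on the baseline $X_t^{j-1}$. It holds a vector $x_t^j\in\Cx^d$, a weight $\theta_t^j\in[0,1]$, and the preconditioner
\begin{equation}\label{eq:M}
M_t^j=I-h\hH^j_{1:t-1},\qquad \hH_t^j=\hG_t-\ip{X_t^{j-1}}{\hG_t}I.
\end{equation}
The level is \emph{active} in round $t$ if
\begin{equation}\label{eq:active}
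M_s^j\succeq\tfrac12I\quad\text{and}\quad M_s^j\succeq(\chi U_s)^{-1}\qquad\text{for all }s\le t.
\end{equation}
Put $z_t^j=x_t^j/(\sqrt2\,\|x_t^j\|_{M_t^j})$ if it is active, and $z_t^j=0$ otherwise. Then set
\begin{equation}\label{eq:X}
Y_t^j=\re\bigl(z_t^j(z_t^j)^*\bigr),\qquad \widetilde X_t^j=Y_t^j+(1-\tr Y_t^j)X_t^{j-1},\qquad X_t^j=(1-\theta_t^j)X_t^{j-1}+\theta_t^j\widetilde X_t^j.
\end{equation}
Since $\|z_t^j\|\le1$, both $\widetilde X_t^j$ and $X_t^j$ lie in $\cS_d$.

\paragraph{Law of the step size.}
Let $\omega$ be the harmonic measure, seen from the point $1$, of the half-disc $\{|\zeta-\frac12|<q,\ \re\zeta>\frac12\}$. Let $\cC$ be the circular part of its boundary. The function $2\re\zeta-1$ is harmonic, equals $1$ at $\zeta=1$, and vanishes on the diameter. Hence
\[
\nu(d\zeta):=(2\re\zeta-1)\,\omega(d\zeta)
\]
is a probability measure on $\cC$.

\begin{algo}[Preconditioned Oja chain]\label{alg}
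For each $j\in[J]$, draw $\zeta_j\sim\nu$ and a standard complex Gaussian vector $x_1^j$, and set $\theta_1^j=0$. In round $t$:
\begin{enumerate}
\item Compute \eqref{eq:base}--\eqref{eq:X} from past data. Draw a type $\iota_t$, equal to each of $0,\dots,J$ with probability $\gamma$, and to ``idle'' otherwise.
\item If $\iota_t=0$, run \textsc{MatrixProbe}$(U_t)$ to get $\hG_t$.
\item If $\iota_t=j\in[J]$ and level $j$ is active, run \textsc{VectorProbe}$(U_t,X_t^{j-1},z_t^j)$ to get $\hat g_t$. With fresh standard complex Gaussians $g\in\Cx^d$ and $g_0\in\Cx$, and with $M=M_t^j$, set
\begin{equation}\label{eq:oja}
x_{t+1}^j=x_t^j+\|x_t^j\|_M\Bigl(\sqrt2\,\zeta_jhM^{-1}\hat g_t+\sigma M^{-1/2}D_t^{1/2}\,g/g_0\Bigr).
\end{equation}
If the level is inactive, draw the action from $U_t$. The vectors $x^j$ change only through~\eqref{eq:oja}.
\item If the round is idle, draw the action from $\bigl(Q_t-\gamma\sum_{j=0}^J\Sigma_t^j\bigr)/(1-(J+1)\gamma)$, where $\Sigma_t^j=\E_t[w_tw_t^\top\mid\iota_t=j]$ and
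\begin{equation}\label{eq:Q}
Q_t=(J+1)\gamma U_t+\gamma\sum_{j=1}^J\bigl(X_t^{j-1}+\widetilde X_t^j\bigr)+\bigl(1-(3J+1)\gamma\bigr)X_t^J.
\end{equation}
\item For each $j$, let $\theta_{t+1}^j$ be the projection of $\theta_t^j+qh\ip{Y_t^j}{\hH_t^j}$ onto $[0,1]$.
\end{enumerate}
The types, the base learner, each level, and the idle rounds use independent sources of randomness.
\end{algo}

The learner knows each $\Sigma_t^j$, because the law of the action does not depend on $G_t$. Lemmas~\ref{lem:matrix} and~\ref{lem:vector} give $\Sigma_t^0=U_t$ and $\Sigma_t^j\preceq U_t+X_t^{j-1}+\widetilde X_t^j$. So the matrix in step 4 lies in $\cS_d$, and $\E_tw_tw_t^\top=Q_t$.

\subsection{Proof sketch of Theorem~\ref{thm:ub-intro}}

We ignore logarithms here; Appendix~\ref{app:ub} has the full proof. We measure regret in units of $1/(\gamma h)\approx Tr\sqrt{d/n}$, which is the regret bound of the base learner.

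\paragraph{Step 1: The preconditioners stay positive.}
The log-determinant potential bounds $M_t^1$ from below. The weights $\theta_t^j$ keep each level from falling behind its baseline, so the bound passes to every $M_t^j$ (Lemma~\ref{lem:pos}).

\paragraph{Step 2: Each level removes a quarter of the regret.}
Condition on the whole run of the lower levels. As the adversary is oblivious, this fixes the noiseless version of~\eqref{eq:oja}, which is a matrix polynomial $B(\zeta)$, and leaves the randomness of the current level untouched. The growth of $B(\zeta)$ bounds from below the gain of the level over its baseline (Lemma~\ref{lem:track}). Subharmonicity in turn bounds this growth from below by the regret of the baseline (Lemma~\ref{lem:contract}). The error is about $1/q$ units, so the last level has regret $T\sqrt{rd/n}$.

\paragraph{Step 3: The cost of exploration.}
Every other term of~\eqref{eq:Q} has regret at most about one unit, and has weight about $\gamma$. The total is
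\[
T\sqrt{rd/n}+\min\{n,\ r\sqrt{dn}\},
\]
and optimizing over $n$ gives $\mathsf R(d,r,T)$.

\section{Lower bound for oblivious Bandit PCA}\label{sec:lb}

\subsection{Oblivious adversary construction}\label{sec:adv}

Assume $d\ge4$. Let $k=\max(1,\lfloor r/6\rfloor)$ and $m=d-2k$, so that $4k\le d$ and $\R^d=\R^{2k}\oplus\R^m$. Assume also $T\ge k$, and cut $[T]$ into $k$ consecutive phases of length at least $\lfloor T/k\rfloor$. Before the game, the adversary makes the following independent draws.
\begin{itemize}
\item A hidden matrix $\Theta\in\R^{m\times2k}$ with independent $\mathcal N(0,\frac1{16m})$ entries.
\item A chain of subspaces: $V_1=\R^{2k}$ and $V_{j+1}=V_j\cap v_j^\perp$ for $j\in[k]$, where $v_j$ is a uniform unit vector of $V_j$.
\item For each round, a uniform $4k$-dimensional subspace $F_t\subseteq\R^d$, and a scalar $\xi_t$ with density $\varphi(\xi)=2\sin^2(\pi\xi)\one[1\le\xi\le2]$.
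\end{itemize}
In phase $j$ the gain matrix is
\begin{equation}\label{eq:instance}
G_t=\frac{\xi_t}4\bigl(P_{E_j}+P_{F_t}\bigr),\qquad E_j=\{(x,\Theta x):x\in V_j\}.
\end{equation}
It has norm at most $1$ and rank at most $6k$. The graphs $E_j$ are nested, so a unit vector of $E_k$ is optimal in expectation in every phase. The hidden subspace, the random projector and the multiplicative noise follow~\cite{BOS}. The random chain replaces their adaptive rule for withdrawing rewards.

\subsection{Proof sketch of Theorem~\ref{thm:lb}}

We reveal $V_j$ to the learner when phase $j$ starts. Its knowledge of $\Theta$ is summarized by a PSD operator $S$ on $V_j$, formed from the Fisher information of the posterior. Appendix~\ref{app:lb} proves three facts.

\paragraph{Information costs regret.}
A learner with regret $R$ adds at most $\mathcal I\approx dR/k$ to $\E\tr S$ over the game (Lemma~\ref{lem:info}).

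\paragraph{Low regret needs one well-known direction.}
The regret per round is at least of order $\min(1,d^2/\|S\|_\op)$ (Lemma~\ref{lem:vt}). If $V_j$ did not change, nothing would stop the learner from putting all its information in one direction.

\paragraph{Shrinking destroys concentrated information.}
Deleting a random direction replaces $S$ by at most a Schur complement. If $S$ has a large eigenvalue, this lowers the trace by about $\|S\|_\op^2/\tr S$ (Lemma~\ref{lem:schur}). At long horizons $\tr S\lesssim\mathcal I$, and the $k$ losses add up to at most about $\mathcal I$. So $\|S\|_\op\lesssim\mathcal I/\sqrt k$ in a typical phase, which gives $R^2\gtrsim k^{3/2}dT$.

\medskip
The first two facts adapt the exploration--estimation trade-off of~\cite{RT} and the van Trees inequality~\cite{GL}. The third starts from the data processing inequality for Fisher information~\cite{Zamir}. We apply these tools to each realized posterior, because the direction that the learner knows well is random.

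\section{Conclusion and perspectives}

Together with~\cite{BOS}, our results show that at long horizons the adversary gains a factor $r^{1/4}$ from adaptivity, up to logarithms and whatever the dimension. We leave three questions.

\paragraph{Logarithmic factors.}
Our bounds differ by $\log^4(edT)$, and we have not tried to minimize the exponent. In particular, at long horizons and for $r\le\log^4(edT)$, the upper bound of~\cite{BOS} is at least as good as ours.

\paragraph{High probability.}
Theorem~\ref{thm:ub-intro} averages over the step sizes. An ensemble of step sizes gives a high-probability bound in~\cite{BGHS}, and it would be useful to have one under bandit feedback.

\paragraph{Limited adaptivity.}
An adversary that may inspect the learner's actions only a given number of times lies between the two models. We do not know the rate in that case.

\appendix

\section{Proof of the regret upper bound}\label{app:ub}

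\begin{theorem}\label{thm:ub}
Under~\eqref{eq:n}, on every fixed admissible sequence, Algorithm~\ref{alg} satisfies
\[
\Reg_T\lesssim L^3\,T\sqrt{\bar rd/n}+J\min\bigl\{n,\ L^2\bar r\sqrt{dn}\bigr\}+J^3dL.
\]
\end{theorem}

We use the following consequences of the definitions throughout:
\begin{equation}\label{eq:par}
nh^2\chi=\frac4{C_1L\bar r^2},\qquad h\sqrt n\le q^{-2},\qquad qh\le10^{-3},\qquad \epsilon\le\tfrac12,\qquad J\lesssim L,\qquad J^2\lesssim q\le\chi.
\end{equation}

\subsection{Properties of the probes}

In this subsection the feedback is $\ell=w^\top Kw$ with $K$ admissible, and coordinates refer to the basis $(e_i)$. Let $\Pi_k=\sum_{i\le k}e_ie_i^\top$. A layer satisfies $\E[\Pi_k/k]=U$. For uniform signs and a unit vector $f$, the variable $f^\top v$ is $1$-subgaussian, so $\E e^{(f^\top v)^2/4}\le\sqrt2$. Jensen's inequality over the spectral decomposition of $K$ gives
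\begin{equation}\label{eq:mgf}
\E\exp\bigl(v^\top Kv/(4r)\bigr)\le\sqrt2.
\end{equation}

\begin{lemma}[Matrix probe]\label{lem:matrix}
Let $U\succeq\epsilon I/d$ and $\beta=\|U^{1/2}\hG U^{1/2}\|_F$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\E ww^\top=U$ and $\|\E\hG-K\|_\op\le1/T$;
\item $\beta^2\le2\bar r^2L/\epsilon$ and $\E\beta^2\le2\bar r^2L$;
\item $\E|x^*\hG y|^2\le\bar r\bigl(\|x\|^2\|y\|_{U^{-1}}^2+\|x\|_{U^{-1}}^2\|y\|^2\bigr)$ for all $x,y\in\Cx^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each branch has $\E ww^\top=U$. The first branch makes the diagonal of $\hG$ unbiased. In the second, $\E[\ell s_is_l\mid k]=2K_{il}/k$ for $i<l\le k$. Without the truncation at $1$, entry $(i,l)$ would thus have mean
\[
\frac12\sum_{k\ge l}k(\lambda_k-\lambda_{k+1})\max(1,k/\bar r)\frac{2K_{il}}{k\pi_l}=K_{il}.
\]
Truncation requires $v^\top Kv>\bar r$. By~\eqref{eq:mgf} this has probability at most $(dT)^{-10}$ for each $k$. It changes the scalar factor by at most $\max(1,k/\bar r)$, so each entry has bias at most $d(dT)^{-10}$.

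(b) The definition of $\pi_l$ gives
\begin{equation}\label{eq:pi}
\pi_l\ge\max\{\lambda_l,\ l\lambda_l/\bar r,\ \epsilon/\bar r\},\qquad \Pp(k\ge l)\le\bar r\pi_l.
\end{equation}
In the first branch $\beta\le2$. In the second,
\[
\beta^2\le2\sum_{i<l\le k}\frac{\lambda_i\lambda_l}{\pi_l^2}\le2\sum_{l\le k}\frac{\lambda_l}{\pi_l^2}\le2\bar r\sum_{l\le k}\frac1{l\pi_l}.
\]
Both claims follow from~\eqref{eq:pi} and $\sum_{l\le d}1/l\le L$.

(c) The first branch contributes at most $2\sum_i|x_i|^2|y_i|^2/\lambda_i$. In the second, bound the scalar factor by $1$ and use that the products $s_is_l$, $i<l$, are orthonormal. By~\eqref{eq:pi} its contribution is at most
\[
\frac12\sum_{i<l}\frac{\Pp(k\ge l)}{\pi_l^2}|\bar x_iy_l+\bar x_ly_i|^2\le\bar r\sum_{i\ne l}|x_i|^2|y_l|^2\Bigl(\frac1{\lambda_i}+\frac1{\lambda_l}\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}[Vector probe]\label{lem:vector}
The vector probe satisfies
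\[
\E\hat g=(K-\ip XKI)z,\qquad \E\hat g\hat g^*\preceq CrDU^{-1}+3I,\qquad \E ww^\top\preceq U+\re(zz^*)+X.
\]
\end{lemma}

\begin{proof}
Consider one of the first two branches. Put $\tilde g=\hat g/(3c)$, and let $\E_0$ denote expectation over uniform signs with $k$ fixed. We have $\E_0\|\tilde v\|^2=\kappa$, $k\le\kappa\le5k/4$ and $\|\tilde v\|^2\ge k/4$. The law of the signs gives
\[
\E[ww^\top\mid k]=\frac{\E_0\tilde v\tilde v^\top}\kappa\preceq\frac{\Pi_k}k+yy^\top,\qquad
\E[\kappa\ell v\mid k]=\E_0[(\tilde v^\top K\tilde v)v]=\sqrt m\,\Pi_kKy.
\]
Averaging over $k$ yields $\E ww^\top\preceq U+yy^\top$ and $\E\tilde g=Ky$.

Next, $\tilde v^\top K\tilde v\le2v^\top Kv+m/2$. By $v^\top Kv\le k$ and~\eqref{eq:mgf}, we get $\E_0(\tilde v^\top K\tilde v)^4\lesssim m^4$. For $f\in\R^d$ we also have $\E_0(f^\top v)^4\le3\|\Pi_kf\|^4$. By Cauchy--Schwarz,
\[
\E[(\kappa\ell)^2(f^\top v)^2\mid k]\le5\,\E_0[(\tilde v^\top K\tilde v)^2(f^\top v)^2]\lesssim m^2\|\Pi_kf\|^2.
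\]
Hence $\E\tilde g\tilde g^\top\preceq CU^{-1}\E[m\Pi_k/k^2]U^{-1}$. The middle matrix is diagonal, with $i$-th entry $\sum_{k\ge i}(\lambda_k-\lambda_{k+1})m/k\le r\lambda_i/i$. So $\E\tilde g\tilde g^\top\preceq CrDU^{-1}$.

The third branch contributes $-\ip XKz$ to the mean and at most $3zz^*$ to the second moment. Adding the three branches proves the lemma.
\end{proof}

\subsection{Properties of the preconditioners}

Let $u$ be a top unit eigenvector of $G_{1:T}$. Let $\tau$ be the minimum of $T$ and a uniform element of $[2T]$, drawn independently of everything else. For $t\in[T]$ we have $\Pp(\tau\ge t)K_t=G_t/2$ and $\Pp(\tau=t)\ge1/(2T)$. For a sequence $X=(X_t)$ of density matrices produced by the algorithm, define its normalized regret
\begin{equation}\label{eq:R}
\cR(X):=\gamma h\,\E\sum_{t\le\tau}\ip{uu^\top-X_t}{K_t}=\frac{\gamma h}2\,\E\sum_{t\le T}\ip{uu^\top-X_t}{G_t}.
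\end{equation}
For level $j$ put
\[
H_t^j=K_t-\ip{X_t^{j-1}}{K_t}I,\qquad a_t^j=\ip{Y_t^j}{H_t^j},\qquad \hat a_t^j=\ip{Y_t^j}{\hH_t^j},\qquad \cA_t^j=\gamma h\,a^j_{1:t}.
\]
Then $\|H_t^j\|_\op\le1$, and $a_t^j=\ip{\widetilde X_t^j-X_t^{j-1}}{K_t}$ is the gain of $\widetilde X_t^j$ over the baseline. We drop the superscript $j$ when the level is fixed. Note that $M_t^j$ is a linear combination of $I$ and $\hG_{1:t-1}$, so $M_t^j$, $W_t$, $U_t$ and $D_t$ are diagonal in the same basis.

Write $\beta_t=\|U_t^{1/2}\hG_tU_t^{1/2}\|_F$. Lemma~\ref{lem:matrix}(b) gives
\begin{equation}\label{eq:beta}
\eta\beta_t\le\frac1{16J},\qquad \eta^2\E_t\beta_t^2\le\frac{2dL}T,\qquad \eta\|\hG_t\|_\op\le\frac{\eta\beta_td}\epsilon\le T.
\end{equation}

\begin{lemma}[One-round bounds]\label{lem:round}
Suppose that level $j$ is active in round $t$, and let $\Delta_t=hM_t^{-1/2}\hH_tM_t^{-1/2}$. Then:
\begin{enumerate}[label=(\alph*)]
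\item $\|\E_t\hH_t-\gamma H_t\|_\op\le2\gamma/T$;
\item $h^2\E_t|x^*\hH_ty|^2\lesssim\dfrac{J^2}{TLq^2}\|x\|_{M_t}^2\|y\|_{M_t}^2$ for all $x,y\in\Cx^d$;
\item $\|\Delta_t\|_\op\le\frac12$, $\E_t\|\Delta_t\|_F^2\lesssim dL/T$, and $\frac14I\preceq M_{t+1}\preceq3T^2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:matrix}(a). For any active level, Lemma~\ref{lem:matrix}(c) and~\eqref{eq:active} give
\begin{equation}\label{eq:local}
\E_t|x^*\hG_ty|^2\le4\gamma\bar r\chi\|x\|_{M_t}^2\|y\|_{M_t}^2,\qquad h\|M_t^{-1/2}\hG_tM_t^{-1/2}\|_F\le2\eta\beta_t.
\end{equation}
Therefore every level $i$ has $\E_t\ip{Y_t^i}{\hG_t}^2\le\gamma\bar r\chi$ and $h|\ip{Y_t^i}{\hG_t}|\le\eta\beta_t$. Since $W_t\preceq2U_t$ and both are diagonal, $|\ip{W_t}{\hG_t}|\le4\cdot\one[\iota_t=0]$. By~\eqref{eq:X}, the scalar $\hat\rho_t=\ip{X_t^{j-1}}{\hG_t}$ satisfies $|\hat\rho_t|\le|\ip{W_t}{\hG_t}|+\sum_{i<j}|\ip{Y_t^i}{\hG_t}|$. Hence
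\[
\E_t\hat\rho_t^2\le J^2\gamma\bar r\chi,\qquad h|\hat\rho_t|\le4h+J\eta\beta_t\le\tfrac18.
\]
Now $\hH_t=\hG_t-\hat\rho_tI$, $M_t^{-1}\preceq2I$, and $h^2\gamma\bar r\chi\le1/(TLq^2)$ by~\eqref{eq:par}. With~\eqref{eq:beta} and~\eqref{eq:local}, this proves (b) and the bounds on $\Delta_t$. Finally, $M_{t+1}=M_t^{1/2}(I-\Delta_t)M_t^{1/2}\succeq I/4$, and $h\|\hH_s\|_\op\le T+1$ for each $s\le t$.
\end{proof}

By parts (a) and (b) and Doob's $L^2$ inequality,
\begin{equation}\label{eq:doob}
\E\max_{t\le T}|h\hat a_{1:t}-\cA_t|\lesssim\frac Jq,\qquad \E\max_{t\le T}\Bigl|h\sum_{s\le t}\one[\iota_s=j]a_s-\cA_t\Bigr|\le2h\sqrt n\le\frac2{q^2}.
\end{equation}
Both bounds also hold conditionally on $\zeta_j$, which is drawn before round $1$.

The weight $\theta_t^j$ follows projected gradient ascent with step $qh$. Telescoping $(\theta_t^j-\vartheta)^2$ as in~\cite{Zink} gives, for every interval of rounds $\mathcal T$ and every $\vartheta\in[0,1]$,
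\begin{equation}\label{eq:ogd}
h\sum_{t\in\mathcal T}(\vartheta-\theta_t^j)\hat a_t^j\le\Omega_j:=\frac1{2q}+\frac{qh^2}2\sum_{t\le T}(\hat a_t^j)^2.
\end{equation}
Lemma~\ref{lem:round}(b) gives $\E\Omega_j\lesssim L/q$. Using $\vartheta=1$ on $[1,t]$ and $\vartheta=0$ on $(t,\tau]$ shows that $h\sum_{t\le\tau}\theta_t\hat a_t\ge\max_{0\le t\le\tau}h\hat a_{1:t}-2\Omega_j$. With Lemma~\ref{lem:round}(a) and~\eqref{eq:doob}, we obtain
\begin{equation}\label{eq:gain}
\cR(X^{j-1})-\cR(X^j)=\gamma h\,\E\sum_{t\le\tau}\theta_t^ja_t^j\ge\E\max_{0\le t\le\tau}\cA_t^j-CL/q.
\end{equation}

\begin{lemma}[Positivity]\label{lem:pos}
There is a random variable $\Xi\ge0$, independent of $\tau$, such that $\E\Xi\lesssim L^2/q$ and
\[
M_t^j\succeq(\chi U_t)^{-1}+(\tfrac34-\Xi)I\qquad\text{for all }j\in[J],\ t\le T+1.
\]
In particular, if $\Xi\le1/4$ then all levels are active in all rounds.
\end{lemma}

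\begin{proof}
Let
\[
\Phi_t=\min_c\bigl\{c-d-\log\det\bigl((cI-\eta\hG_{1:t-1})/d\bigr)\bigr\},
\]
where $c$ ranges over the values that make the matrix positive definite. The minimizer is $c_t$, and $\Phi_1=0$. The matrix $A=\eta W_t^{1/2}\hG_tW_t^{1/2}$ has $\|A\|_F\le2\eta\beta_t\le\frac12$. Using $c=c_t$ in $\Phi_{t+1}$ gives
\[
\Phi_{t+1}-\Phi_t\le-\log\det(I-A)\le\eta\ip{W_t}{\hG_t}+4\eta^2\beta_t^2.
\]
The least eigenvalue of $W_t^{-1}$ is at most $d$, and by~\eqref{eq:beta} its eigenvalues differ by at most $2T^2$. So $c_t=\Phi_t+d+\log\det(W_t^{-1}/d)\le\Phi_t+3dL$. With $\Gamma=4\eta^2\sum_{t\le T}\beta_t^2$, it follows that
\[
W_t^{-1}\preceq-\eta\hH^1_{1:t-1}+(\Gamma+3dL)I.
\]
Multiply by $h/\eta=2/\chi$, and use $2W_t^{-1}\succeq U_t^{-1}$ and $38/C_1\le\frac14$. This gives
\[
M_t^1\succeq(\chi U_t)^{-1}+\Bigl(\frac34-\frac2\chi(\Gamma-16dL)_+\Bigr)I.
\]
Since $\hH_t^{j+1}=\hH_t^j-\theta_t^j\hat a_t^jI$, inequality~\eqref{eq:ogd} with $\vartheta=0$ gives $M_t^{j+1}\succeq M_t^j-\Omega_jI$. So we may take $\Xi=\frac2\chi(\Gamma-16dL)_++\sum_j\Omega_j$.

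By~\eqref{eq:beta}, each term of $\Gamma$ lies in $[0,1]$ and has conditional mean at most $8dL/T$. As $e^x\le1+2x$ on $[0,1]$, we get $\E e^\Gamma\le e^{16dL}$, and so $\E(\Gamma-16dL)_+\le1$. Thus $\E\Xi\lesssim1/\chi+JL/q\lesssim L^2/q$.
\end{proof}

\subsection{Regret of one level}

Fix a level $j$. Let $\cG_t$ be generated by $\iota_1,\dots,\iota_{t-1}$ and by the randomness used before round $t$ by the base learner and the levels below $j$. Let $\cG=\cG_{T+1}$. The matrices $K_t$ are deterministic, so $U_t$, $X_t^{j-1}$, $H_t$ and $M_t$ are $\cG_t$-measurable. The randomness of level $j$, including $\zeta_j$, is independent of $\cG$. \emph{This is where obliviousness is used.} Lemma~\ref{lem:round} also holds conditionally on $\cG_t$.

Let $T_*$ be the last round in which the level is active, so that $\{t\le T_*\}\in\cG_t$. For $t\le T_*$ define
\[
A_t=h\one[\iota_t=j]M_t^{-1}H_t,\qquad B_t(\zeta)=(I+\zeta A_t)\cdots(I+\zeta A_1),\qquad B_0=I.
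\]
These matrices are $\cG$-measurable.

\begin{lemma}[Growth implies gain]\label{lem:track}
For every $\zeta\in\cC$ and every $\sigma(\cG,\tau)$-measurable $N\in\{0,\dots,T_*\}$,
\[
\E\log\|M_{N+1}^{1/2}B_N(\zeta)\|_\op^2\le(4\re\zeta-2)\,\E[\cA_N\mid\zeta_j=\zeta]+CL.
\]
\end{lemma}

\begin{proof}
Condition on $\cG$, $\tau$ and $\zeta_j=\zeta$. In a round $t\le N$ of type $j$, the update~\eqref{eq:oja} reads
\begin{equation}\label{eq:step}
\frac{M_t^{1/2}x_{t+1}}{\|x_t\|_{M_t}}=\frac{M_t^{1/2}x_t}{\|x_t\|_{M_t}}+f_t+\sigma D_t^{1/2}\frac g{g_0},\qquad f_t:=\sqrt2\,\zeta hM_t^{-1/2}\hat g_t.
\end{equation}
We have $|\zeta|\le2q$ and $I\preceq\chi D_t$. So Lemma~\ref{lem:vector}, \eqref{eq:active} and~\eqref{eq:par} give, conditionally on the past of the level,
\begin{equation}\label{eq:cov}
\E f_tf_t^*\preceq Cq^2h^2r\chi D_t\preceq\frac{C_2}{C_1nL^2}D_t.
\end{equation}
Here $C_2$ is universal and does not depend on $C_1$. Fix $C_1=\max(160,56C_2)$. We bound $\E\log\|x_{N+1}\|_{M_{N+1}}^2$ from both sides.

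\emph{Lower bound.} Let $b$ be a top unit left singular vector of $M_{N+1}^{1/2}B_N(\zeta)$. Define $p_{N+1}=M_{N+1}^{1/2}b$ and $p_t=(I+\zeta A_t)^*p_{t+1}$. Under our conditioning these vectors are deterministic and nonzero, and $\|p_1\|=\|M_{N+1}^{1/2}B_N(\zeta)\|_\op$. The overlap $p_t^*x_t$ changes only in rounds of type $j$.

In such a round, let $\tilde p$ be the unit vector along $M_t^{-1/2}p_{t+1}$, and let $\mu=\|M_t^{-1/2}p_{t+1}\|\,\|x_t\|_{M_t}$. Since $\E\hat g_t=H_tz_t$, equation~\eqref{eq:step} gives
\[
p_{t+1}^*x_{t+1}/\mu=z+e+sg'/g_0,
\]
where $z=p_t^*x_t/\mu$, $e=\tilde p^*(f_t-\E f_t)$, $s^2=\sigma^2\tilde p^*D_t\tilde p$, and $g'$ is a standard complex Gaussian independent of $e$ and $g_0$. Here $|z|\le1+2|\zeta|h\le2$ and $s^2\ge1/(dnL)$, so $8+16\log(1+|z|^2/s^2)\le56L$. By~\eqref{eq:cov}, $\E|e|^2\le s^2/(56L)$. Lemma~\ref{lem:smooth}(a) now shows that $\E\log|p_t^*x_t|^2$ is nondecreasing in $t$. As $x_1$ is a standard complex Gaussian vector,
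\[
\E\log\|x_{N+1}\|_{M_{N+1}}^2\ge\E\log|p_{N+1}^*x_{N+1}|^2\ge\E\log|p_1^*x_1|^2\ge\log\|p_1\|^2-1.
\]

\emph{Upper bound.} Initially $\E\log\|x_1\|^2\le\log d$. A round of type $0$ multiplies $\|x_t\|_{M_t}^2$ by $1-2h\hat a_t$, so it raises the logarithm by at most $-2h\hat a_t$.

In a round of type $j$ we have $M_{t+1}=M_t$. Also $\tr D_t\le L$, so $\E\|f_t\|^2\le1/n$. Given $g_0$, the expected squared norm of~\eqref{eq:step} is therefore at most
\[
1+\upsilon+\frac1{n|g_0|^2},\qquad \upsilon:=4h(\re\zeta)a_t+\frac1n\in[-\tfrac12,\tfrac12].
\]
By Jensen's inequality and Lemma~\ref{lem:smooth}(b), the logarithm rises by at most $4h(\re\zeta)a_t+CL/n$ in expectation. Other rounds leave it unchanged.

Sum over $t\le N$ and remove the conditioning on $\cG$ and $\tau$. There are $n$ rounds of type $j$ in expectation. Hence, still given $\zeta_j=\zeta$,
\[
\E\log\|x_{N+1}\|_{M_{N+1}}^2\le\E\Bigl[4(\re\zeta)h\sum_{t\le N}\one[\iota_t=j]a_t-2h\hat a_{1:N}\Bigr]+CL.
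\]
By~\eqref{eq:doob}, the right side is at most $(4\re\zeta-2)\E\cA_N+CL$.
\end{proof}

The function $\frac2\pi\arg\frac{q+\mathrm i(\zeta-1/2)}{q-\mathrm i(\zeta-1/2)}$ is bounded and harmonic in the half-disc. It equals $1$ on $\cC$ and $0$ on the diameter. Evaluating it at $\zeta=1$ gives
\begin{equation}\label{eq:arc}
\omega(\cC)=\frac4\pi\arctan\frac1{2q}\le\frac1q.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contract}
We have $\cR(X^0)\le1+CL^2/q$, and $\cR(X^j)\le\frac34\cR(X^{j-1})+CL^2/q$ for $j\in[J]$.
\end{lemma}

\begin{proof}
Let $\Upsilon=u^\top M_{\tau+1}u+\Xi$, which is positive by Lemma~\ref{lem:pos}. By Lemma~\ref{lem:matrix}(a) and~\eqref{eq:R},
\begin{equation}\label{eq:ups}
0\le\E\Upsilon\le1-\cR(X^{j-1})+2h+\E\Xi\le1-\cR(X^{j-1})+CL^2/q.
\end{equation}
For $j=1$ this is the first claim. If $\cR(X^{j-1})<0$, the second claim follows from~\eqref{eq:gain}, since $\cA_0=0$. So assume $\cR(X^{j-1})\ge0$.

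Let $y_t(\zeta)=B_{t-1}(\zeta)u$. Let $N$ be the minimum of $\tau$, of $T_*$, and of the first $t$ with $\|y_{t+1}(1)\|_{M_{t+1}}^2\ge3$. Then $\{t\le N\}\in\sigma(\cG_t,\tau)$, and $N$ does not depend on $\zeta$. Define
\[
\psi(\zeta)=\log\frac{1+\|y_{N+1}(\zeta)\|_{M_{N+1}}^2}2\ \ge\ -\log2.
\]
This is the logarithm of a positive sum of squared moduli of polynomials. It is therefore continuous and subharmonic, and
\begin{equation}\label{eq:sub}
\psi(1)\le\int\psi\,d\omega.
\end{equation}

\emph{Step 1: The diameter.} Let $\re\zeta=\frac12$, $t\le N$ and $y=y_t(\zeta)$. The matrix $M_t$ moves only in rounds of type $0$, and $y$ only in rounds of type $j$. Given $\cG_t$ and $\tau$, the expected increment of $\|y_t(\zeta)\|_{M_t}^2$ is thus
\[
h\,y^*(\gamma H_t-\E_t\hH_t)y+\gamma|\zeta|^2h^2\,y^*H_tM_t^{-1}H_ty\le\Bigl(\frac{4h}T+16\gamma q^2h^2\Bigr)\|y\|_{M_t}^2.
\]
So $\E\|y_{N+1}(\zeta)\|_{M_{N+1}}^2\le\exp(4h+16nq^2h^2)$. By Jensen's inequality and~\eqref{eq:par}, $\E\psi(\zeta)\le C/q$.

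\emph{Step 2: The arc.} Fix $\zeta\in\cC$. Let $N'=N$ if $\psi(\zeta)>0$, and $N'=0$ otherwise. Then $\psi(\zeta)\le\log\|M_{N'+1}^{1/2}B_{N'}(\zeta)\|_\op^2$. Apply Lemma~\ref{lem:track} to $N'$ and integrate against $\omega$. By the definition of $\nu$, Step 1, \eqref{eq:arc} and~\eqref{eq:sub},
\begin{equation}\label{eq:psiup}
\E\psi(1)\le2\,\E\max_{0\le t\le\tau}\cA_t+CL/q.
\end{equation}

\emph{Step 3: A nearly conserved quantity at $\zeta=1$.} Write $y_t=y_t(1)\in\R^d$ and $Z=u^\top M_{N+1}y_{N+1}$. Then
\[
Z-1=\sum_{t\le N}h\,u^\top\bigl(\one[\iota_t=j]H_t-\hH_t\bigr)y_t.
\]
For $t\le N$ we have $\|y_t\|_{M_t}^2\le3$. By Lemma~\ref{lem:round} and~\eqref{eq:par}, the $t$-th term has conditional mean $O(h/T)$ and conditional second moment $O(u^\top M_tu/(Tq))$. The variables $u^\top M_{t+1}u+\Xi$ are nonnegative, and $\Pp(\tau=t)\ge1/(2T)$. Therefore
\[
\frac1T\,\E\sum_{t\le N}u^\top M_tu\le1+\frac1T\sum_{t\le T}\E[u^\top M_{t+1}u+\Xi]\le1+2\E\Upsilon.
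\]
With~\eqref{eq:ups} and $\cR(X^{j-1})\ge0$, we obtain
\begin{equation}\label{eq:Z}
|\E Z-1|\lesssim h,\qquad \E(Z-1)^2\lesssim h^2+(1+\E\Upsilon)/q\lesssim L^2/q.
\end{equation}

\emph{Step 4: The value at $\zeta=1$.} We claim that, on every outcome,
\begin{equation}\label{eq:point}
\psi(1)\ge(Z-1)-7(Z-1)^2+\tfrac12(1-\Upsilon)-7\Xi.
\end{equation}
The right side is at most $\frac1{28}+\frac12<\log2$, so the claim holds if $\|y_{N+1}\|_{M_{N+1}}^2\ge3$. If $\Xi>\frac14$ or $|Z-1|>\frac12$, the right side is at most $-\frac34<-\log2$, and the claim holds again. In the remaining case $T_*=T$ by Lemma~\ref{lem:pos}, so $N=\tau$. Cauchy--Schwarz then gives $Z^2\le\Upsilon\|y_{N+1}\|_{M_{N+1}}^2$. Hence
\[
\psi(1)\ge\log\|y_{N+1}\|_{M_{N+1}}\ge\log Z-\tfrac12\log\Upsilon\ge(Z-1)-(Z-1)^2+\tfrac12(1-\Upsilon),
\]
which proves~\eqref{eq:point}.

Take expectations in~\eqref{eq:point}. By~\eqref{eq:ups} and~\eqref{eq:Z}, $\E\psi(1)\ge\frac12\cR(X^{j-1})-CL^2/q$. With~\eqref{eq:psiup}, this gives $\E\max_{t\le\tau}\cA_t\ge\frac14\cR(X^{j-1})-CL^2/q$. Now apply~\eqref{eq:gain}.
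\end{proof}

The vector probe explores along $x_t$ even when $\theta_t=0$. So we also need a coarse bound on the regret of $\widetilde X^j$.

\begin{lemma}\label{lem:raw}
For $j\in[J]$, $\cR(\widetilde X^j)\le\cR(X^{j-1})+CL$.
\end{lemma}

\begin{proof}
Let $N=\min(\tau,T_*)$, so that $\cR(\widetilde X^j)=\cR(X^{j-1})-\E\cA_N$. For $t\le N$, Lemma~\ref{lem:round}(c) gives
\[
\log\det M_{t+1}-\log\det M_t=\log\det(I-\Delta_t)\ge-\tr\Delta_t-\|\Delta_t\|_F^2.
\]
It also gives $\log\det M_{N+1}\le2dL$. Hence $\E\sum_{t\le N}\tr\Delta_t\ge-CdL$. By Lemma~\ref{lem:round}(a), $\E\sum_{t\le N}\tr A_t\ge-CdL$ as well.

The eigenvalues of $A_t$ have modulus at most $2h\one[\iota_t=j]$, and $\log|1+z|\ge\re z-|z|^2$ for $|z|\le\frac12$. For $\zeta\in\cC$ we get
\[
\E\log|\det B_N(\zeta)|\ge-C(\re\zeta)dL-16dnq^2h^2\ge-CqdL.
\]
Since $\|M_{N+1}^{1/2}B_N\|_\op\ge\frac12|\det B_N|^{1/d}$, Lemma~\ref{lem:track} yields $(4\re\zeta-2)\E[\cA_N\mid\zeta_j=\zeta]\ge-CqL$. Integrate over $\cC$ against $\omega$ and use~\eqref{eq:arc} to get $\E\cA_N\ge-CL$.
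\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ub} and~\ref{thm:ub-intro}}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Lemma~\ref{lem:contract} gives $\cR(X^j)\le(3/4)^j+CL^2/q$. As $(3/4)^J\le1/q$, we have $\cR(X^J)\lesssim L^2/q$. Every sequence satisfies $\cR(X)\le hn$, and $\cR(U)\le\cR(X^0)+\epsilon hn$. With Lemma~\ref{lem:raw}, each of the sequences $U$, $X^{j-1}$ and $\widetilde X^j$ has normalized regret at most
\[
CL^2/q+\min(hn,CL)+\epsilon hn.
\]
Their total weight in~\eqref{eq:Q} is $(3J+1)\gamma$. Therefore
\[
\Reg_T=\frac2{\gamma h}\cR(Q)\lesssim\frac{L^2}{\gamma hq}+J\min(n,L/h)+J\epsilon n.
\]
Substituting $1/h=\frac12C_1L\bar r\sqrt{dn}$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub-intro}]
Let $\phi=\min\{(rd)^{1/3}T^{2/3},\,r^{3/4}\sqrt{dT}\}$, and let $C_3$ be a large constant. If $T\le C_3L^4\phi$, the trivial bound $\Reg_T\le T$ suffices.

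Otherwise $T>\phi$, which forces $T\ge rd$ and hence $\phi^2\ge dT\ge C_3L^4d\phi$. So $\phi\ge C_3L^4d$. Put
\[
n_*=\max\bigl\{(rd)^{1/3}T^{2/3},\ T/\sqrt r\bigr\}\in[\phi,T],\qquad n=n_*/(3J+1).
\]
Then~\eqref{eq:n} holds if $C_3$ is large enough. Considering $T\le r^{5/2}d$ and $T\ge r^{5/2}d$ separately, one checks that $T\sqrt{rd/n_*}=\phi$ and $\min\{n_*,r\sqrt{dn_*}\}\le\phi$. As $J\lesssim L$ and $\bar r=40rL$, each term in Theorem~\ref{thm:ub} is $O(L^4\phi)$.
\end{proof}

\section{Proof of the regret lower bound}\label{app:lb}

We use the instance and notation of Section~\ref{sec:adv}; symbols from Appendix~\ref{app:ub} are reused with new meanings. The learner may play any $X_t\in\cS_d$, which includes $X_t=w_tw_t^\top$. It observes $\ell_t=\ip{X_t}{G_t}$. We also show it $V_j$ at the start of phase $j$, and $F_t$ after round $t$. The \emph{history} consists of these data and the learner's random seed.

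For $t$ in phase $j$ put $f_t=\ip{X_t}{P_{E_j}}$, and let
\[
R=\E\sum_{t\le T}(1-f_t).
\]
Let $u$ be a unit vector of $E_k$, chosen as a measurable function of $E_k$. The pair $(\xi_t,F_t)$ is independent of $(X_t,E_j,u)$, with $\E\xi_t=3/2$ and $\E P_{F_t}=(4k/d)I$. Hence
\begin{equation}\label{eq:bayes}
\E\sum_{t\le T}\ip{uu^\top-X_t}{G_t}=\tfrac38R.
\end{equation}

\subsection{Fisher information of the posterior}

At any moment, let $\cF$ be the history and $V$ the last revealed subspace. View $\Theta_V=\Theta P_V$ as an element of the Euclidean space of linear maps $V\to\R^m$. Let $\rho$ be its density given $\cF$, and define
\[
\Psi=\nabla\log\rho(\Theta_V),\qquad S=\E[\Psi^\top\Psi\mid\cF].
\]
Thus $\Psi$ maps $V$ to $\R^m$, and $S$ is a PSD operator on $V$. At the start $\Psi=-16m\Theta$, so $S=s_0I$ with $s_0=16m^2$.

By~\eqref{eq:lik} and~\eqref{eq:grad} below, each likelihood factor is a bounded $C^1$ function of $\Theta$ with bounded gradient. So $\rho$ is a Gaussian density times such a function. This justifies differentiation under the integral sign. It also justifies integration by parts: for every Lipschitz vector field $\Lambda$, which may depend on $\cF$,
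\begin{equation}\label{eq:stein}
\E[\operatorname{div}\Lambda(\Theta_V)\mid\cF]=-\E[\ip\Psi{\Lambda(\Theta_V)}\mid\cF].
\end{equation}
The zeros of $\rho$ cause no difficulty, because $\nabla\rho$ vanishes there.

Take $\Lambda(\Theta_V)=\Theta_V$. Cauchy--Schwarz gives $(m\dim V)^2\le\E\tr S\cdot\E\|\Theta_V\|_F^2$, and $\E\|\Theta_V\|_F^2=\dim V/16$. So at every fixed moment,
\begin{equation}\label{eq:floor}
\E\tr S\ge s_0\dim V.
\end{equation}

\begin{lemma}[Information costs regret]\label{lem:info}
Round $t$ increases $\E\tr S$ by a nonnegative amount that is at most $C\frac dk\E(1-f_t)$.
\end{lemma}

\begin{proof}
Let $b=\ip{X_t}{P_{F_t}}$, which is positive almost surely. Given $\Theta$, $F_t$ and the past history, the observation $\ell_t$ has density
\begin{equation}\label{eq:lik}
\ell\mapsto\frac4{f_t+b}\,\varphi\Bigl(\frac{4\ell}{f_t+b}\Bigr).
\end{equation}
It depends on $\Theta$ only through $\Theta_V$. By Bayes' rule, the round adds to $\Psi$ the term
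\[
-\Bigl(1+\frac{\xi_t\varphi'(\xi_t)}{\varphi(\xi_t)}\Bigr)\frac{\nabla f_t}{f_t+b}.
\]
The scalar in parentheses is independent of $\Theta$, $F_t$ and the past. It has mean zero, and it has finite variance because $(\varphi')^2/\varphi\le8\pi^2$. So $\E\tr S=\E\|\Psi\|_F^2$ increases by a constant times $\E[\|\nabla f_t\|_F^2/(f_t+b)^2]$.

For a unit vector $w=(x,y)$, the quantity $f=\|P_{E_j}w\|^2$ satisfies
\begin{equation}\label{eq:dist}
1-f=\min_{\alpha\in V}\ \|x-\alpha\|^2+\|y-\Theta\alpha\|^2.
\end{equation}
At the minimizer, $\nabla f=2(y-\Theta\alpha)\alpha^\top$, with $\|y-\Theta\alpha\|^2\le1-f$ and $\|\alpha\|^2\le f$. Decompose $X_t$ into rank-one projectors and use the concavity of $\sqrt{f(1-f)}$ to get
\begin{equation}\label{eq:grad}
\|\nabla f_t\|_F^2\le4f_t(1-f_t).
\end{equation}
As $(f_t+b)^2\ge4f_tb$, we have $\|\nabla f_t\|_F^2/(f_t+b)^2\le(1-f_t)/b$.

For a unit $w$, the variable $\|P_{F_t}w\|^2$ has law $\mathrm{Beta}(2k,d/2-2k)$, or equals $1$ if $d=4k$. Its reciprocal has mean $(d-2)/(4k-2)\le d/(2k)$. By convexity, the mean of $1/b$ over $F_t$ obeys the same bound.
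\end{proof}

\subsection{From regret to concentrated information}

Let $\cF_j$ and $S_j$ be the values of $\cF$ and $S$ at the end of phase $j$, before $V_{j+1}$ is revealed.

\begin{lemma}\label{lem:vt}
For every round $t$ of phase $j$,
\[
\E(1-f_t)\ge\frac1{96\,(1+\E\|S_j\|_\op/m^2)}.
\]
\end{lemma}

\begin{proof}
Write $V=V_j$, $\phi=(1-\|\Theta_V\|_\op)_+$ and $\bar\phi=\E[\phi\mid\cF_j]$. An $m\times2k$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt{2k}$~\cite[Theorem 7.3.1]{Ver}. As $2k\le m$, this gives $\E\bar\phi\ge\frac12$.

Fix an $\cF_j$-measurable unit vector $w=(x,y)$. Let $f=\|P_{E_j}w\|^2$, $\delta=\E[1-f\mid\cF_j]$ and $x'=P_Vx$. On the event $\mathcal E=\{\|\Theta_V\|_\op\le1\}$, every $\alpha\in V$ satisfies $\|y-\Theta x'\|^2\le2\|y-\Theta\alpha\|^2+2\|\alpha-x'\|^2$. So~\eqref{eq:dist} gives
\begin{equation}\label{eq:graph}
2(1-f)\ge\|x-x'\|^2+\|y-\Theta x'\|^2=\|w-(x',\Theta x')\|^2\qquad\text{on }\mathcal E.
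\end{equation}
If $\|x'\|<\frac12$, the right side is at least $(1-1/\sqrt2)^2>1/12$ on $\mathcal E$. Then $\delta\ge\bar\phi^2/24$.

If $\|x'\|\ge\frac12$, apply~\eqref{eq:stein} to $\Lambda=\phi\cdot(\Theta x'-y)x'^\top$. Its divergence is $m\|x'\|^2\phi+\ip{\nabla\phi}{(\Theta x'-y)x'^\top}$, and $\|\nabla\phi\|_F\le\one_{\mathcal E}$ almost everywhere. By Cauchy--Schwarz and~\eqref{eq:graph},
\[
m\|x'\|^2\bar\phi\le\E\bigl[\one_{\mathcal E}\|\Theta x'-y\|\,(\|\Psi x'\|+\|x'\|)\bigm|\cF_j\bigr]\le\sqrt{2\delta}\,\|x'\|\bigl(\|S_j\|_\op^{1/2}+1\bigr).
\]
So $\delta\ge m^2\bar\phi^2/(16(1+\|S_j\|_\op))$. In both cases,
\[
\delta\ge\frac{\bar\phi^2}{24(1+\|S_j\|_\op/m^2)}.
\]
The action $X_t$ is $\cF_j$-measurable, so by linearity the same bound holds for $\E[1-f_t\mid\cF_j]$. Take expectations and use $\E[A^2/B]\ge(\E A)^2/\E B$.
\end{proof}

\subsection{Loss of information along the chain}

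For a positive definite operator $S$ on a space $V$ of dimension $p$, and a uniform unit vector $v\in V$, define
\[
\bar s=\frac{\tr S}p,\qquad \cX(S)=\E_v\frac{\|Sv-(v^\top Sv)v\|^2}{v^\top Sv}.
\]
Each $S_j$ is finite almost surely, by Lemma~\ref{lem:info}, part (a) below and induction. It is positive definite because no probability density is constant along a direction.

\begin{lemma}\label{lem:schur}
Let $S=S_j$ and $p=\dim V_j$. Let $S'$ be the information operator just after $V_{j+1}$ is revealed. Then:
\begin{enumerate}[label=(\alph*)]
\item $\E[\tr S'\mid\cF_j]\le(p-1)\bar s-\cX(S)$;
\item $\|S\|_\op\le\bar s+\sqrt{2\pi p\,\bar s\,\cX(S)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $V=V_j$, $V'=V_{j+1}$ and $v=v_j$. Given $\cF_j$, the vector $v$ is uniform on the sphere of $V$ and independent of $\Theta$. Condition on $\cF_j$ and $v$. The new density is obtained from $\rho$ by integrating out $\Theta v$. Differentiating under the integral gives
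\[
\Psi'=\E[\Psi P_{V'}\mid\Theta_{V'}],\qquad \E[\Psi v\mid\Theta_{V'}]=0.
\]
So $\Psi'=\E[\Psi(P_V-vc^\top)\mid\Theta_{V'}]$ for every $c\in V$. By Jensen's inequality,
\[
\tr S'\le\tr S-2c^\top Sv+\|c\|^2v^\top Sv.
\]
The choice $c=Sv/(v^\top Sv)$ yields
\[
\tr S'\le\tr S-\frac{\|Sv\|^2}{v^\top Sv}=\tr S-v^\top Sv-\frac{\|Sv-(v^\top Sv)v\|^2}{v^\top Sv}.
\]
Now average over $v$.

(b) Work in an eigenbasis of $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and let $v_{(i)}$ be the coordinates of $v$. Keep only the first coordinate of $Sv-(v^\top Sv)v$. By Cauchy--Schwarz,
\[
\sqrt{\bar s\,\cX(S)}\ge\E\bigl[|v_{(1)}|(\lambda_1-v^\top Sv)\bigr]=\sum_{i\ge2}(\lambda_1-\lambda_i)\,\E\bigl[|v_{(1)}|v_{(i)}^2\bigr].
\]
Write a standard Gaussian vector of $V$ as $g=\|g\|v$, with $\|g\|$ independent of $v$. Since $\E\|g\|^3=(p+1)\E\|g\|\le(p+1)\sqrt p$, for $i\ge2$ we have
\[
\E\bigl[|v_{(1)}|v_{(i)}^2\bigr]=\frac{\sqrt{2/\pi}}{\E\|g\|^3}\ge\frac1{p\sqrt{2\pi p}}.
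\]
Finally, $\sum_{i\ge2}(\lambda_1-\lambda_i)=p(\lambda_1-\bar s)$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:lb}}

\paragraph{The main case.}
Let $d\ge4$ and $T\ge k$. Let $\mathcal I_j$ be the increase of $\E\tr S$ during phase $j$, and let $\mathcal I=\sum_j\mathcal I_j$. By Lemma~\ref{lem:info}, $\mathcal I\lesssim dR/k$.

Write $p_j=\dim V_j\in[k,2k]$ for $j\le k+1$. Let $a_j=\E\tr S_j/p_j$. Let $a_j'$ be the value of $\E\tr S/p_{j+1}$ just after $V_{j+1}$ is revealed, with $a_0'=s_0$; we reveal $V_{k+1}$ after the game. By Lemma~\ref{lem:schur}(a),
\[
a_j=a_{j-1}'+\frac{\mathcal I_j}{p_j},\qquad a_j'\le a_j-\frac{\E\cX(S_j)}{p_{j+1}}.
\]
Also $a_k'\ge s_0$ by~\eqref{eq:floor}. Telescoping gives
\[
a_j\le a:=s_0+\mathcal I/k,\qquad \sum_{j\le k}\E\cX(S_j)\le2\mathcal I.
\]
By Lemma~\ref{lem:schur}(b) and Cauchy--Schwarz,
\[
\frac1k\sum_{j\le k}\E\|S_j\|_\op\le a+\sqrt{8\pi a\mathcal I}\lesssim m^2+m\sqrt{\mathcal I}+\frac{\mathcal I}{\sqrt k}.
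\]
Each phase has at least $T/(2k)$ rounds, and $m\ge d/2$. Summing Lemma~\ref{lem:vt} over the rounds and applying Jensen's inequality over the phases, we get
\[
T\lesssim R\Bigl(1+\sqrt{\frac R{kd}}+\frac R{k^{3/2}d}\Bigr).
\]
One of the three terms on the right is at least a constant times $T$. So $R\gtrsim\mathsf R(d,k,T)\gtrsim\mathsf R(d,r,T)$, because $k\ge r/12$.

The sequence $G_1,\dots,G_T$ and the vector $u$ are drawn independently of the learner. By~\eqref{eq:bayes}, some realization of the sequence has $\Reg_T\ge3R/8$. If $r\ge6$, its matrices have rank at most $6k\le r$, as required.

\paragraph{Edge cases.}
Suppose $r<6$ and $d\ge4$, so that $k=1$. Factor~\eqref{eq:instance} as $G_t=A_tA_t^\top$ with $A_t\in\R^{d\times6}$. Let $G_t'=A_to_to_t^\top A_t^\top$, where the $o_t$ are independent uniform unit vectors of $\R^6$. Then $G_t'\preceq G_t$ has rank at most one and conditional mean $G_t/6$. For a unit $w$, the reward $w^\top G_t'w$ is distributed as $w^\top G_tw$ times an independent squared coordinate of $o_t$. A learner facing $(G_t)$ can therefore simulate any vector-playing learner facing $(G_t')$. By~\eqref{eq:bayes}, the latter has expected regret $R/16$ against $u$, and the main case applies.

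Suppose $T<k$. Restarting an algorithm $k$ times shows that the minimax regret at horizon $kT$ is at most $k$ times that at horizon $T$. Since $kT\le rd$, the main case bounds the former from below by a constant times $kT$. So the latter is at least a constant times $T$.

Finally, suppose $d\in\{2,3\}$, so that $\mathsf R(d,r,T)\lesssim\sqrt T$. Let the $G_t$ be independent and uniform over the projectors onto the first two coordinate axes. The learner earns at most $T/2$ in expectation, while the better axis earns $T/2+\Omega(\sqrt T)$. \qed

\section{Smoothing inequalities}

\begin{lemma}\label{lem:smooth}
Let $g$ and $g_0$ be independent standard complex Gaussians.
\begin{enumerate}[label=(\alph*)]
\item Let $z\in\Cx$ and $s>0$. Let $e$ be a centered complex random variable, independent of $(g,g_0)$, with $s^2\ge\bigl(8+16\log(1+|z|^2/s^2)\bigr)\E|e|^2$. Then
\[
\E\log|z+e+sg/g_0|^2\ge\log|z|^2.
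\]
\item For $b>0$, $\E\log(1+b/|g_0|^2)\le b\,(2+\log(1+1/b))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in\Cx$, the variable $yg_0+sg$ has the law of $(|y|^2+s^2)^{1/2}g_0$. Therefore
\[
\E\log|y+sg/g_0|^2=F(y):=\log(|y|^2+s^2).
\]
Put $\mu^2=|z|^2+s^2$ and $a=2\re(\bar ze)/\mu^2$, so that $\E a=0$ and $|a|\le2|e|/\mu$. If $|e|\le\mu/4$, then $F(z+e)-F(z)\ge\log(1+a)\ge a-4|e|^2/\mu^2$. If $|e|>\mu/4$, then $F(z+e)-F(z)\ge-\log(\mu^2/s^2)$ and $|a|\le8|e|^2/\mu^2$. In both cases,
\[
F(z+e)\ge F(z)+a-\bigl(8+16\log(\mu^2/s^2)\bigr)|e|^2/\mu^2.
\]
Taking expectations gives $\E F(z+e)\ge\log\mu^2-s^2/\mu^2\ge\log(\mu^2-s^2)=\log|z|^2$.

(b) The variable $|g_0|^2$ is standard exponential. So the expectation is at most
\[
\int_0^1\log(1+b/x)\,dx+b=\log(1+b)+b\log(1+1/b)+b.\qedhere
\]
\end{proof}

\end{document}
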